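\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Distribution Estimation and Rectifiability]{Distribution Estimation and Rectifiability:\\ When Smoothing Beats the Empirical Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ have a density with respect to $d$-dimensional Hausdorff measure on an unknown compact set with covering numbers $O(r^{-d})$, where $d>2$. The empirical measure estimates $P$ with $1$-Wasserstein error of order $n^{-1/d}$. We prove that error $o(n^{-1/d})$ is attainable, at $P$ and at each of its small bi-Lipschitz deformations and reweightings, if and only if $P$ gives no mass to purely $1$-unrectifiable sets. One kernel estimator attains it in all these cases, which include every density on a $d$-rectifiable set satisfying the covering bound. We find the critical summability exponent of the gain for bi-Lipschitz images of square integrable densities on the product of $\R^k$ with a purely $1$-unrectifiable set. Finally, for a transport loss that ignores a small fraction of the mass, we show that $d$-rectifiability is equivalent to the convergence of a square sum of normalized errors over the same perturbations. This last result holds for every integer $d\geq1$ and needs no covering bound.
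\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent samples from a distribution $P$ that lives on an unknown set $\Omega\subset\R^D$ of dimension $d$. Kendrick \cite{Ken} showed that a kernel density estimator normalized by the intrinsic dimension recovers the density of $P$ with respect to the Hausdorff measure $\cH^d$ whenever $\Omega$ is $d$-rectifiable. This class reaches far beyond manifolds and contains the sparse vectors and the low rank matrices.

Two questions remain. The rate in \cite{Ken} rests on an extra hypothesis about how quickly $\Omega$ approaches its tangent spaces, so it does not tell us what rectifiability alone is worth, or whether it is needed. Also, when $\Omega$ is unknown, the values of a density on $\Omega$ do not give a distribution from which one can sample. We address both points by asking how well $P$ itself can be estimated.

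An \emph{estimator} $\hat\mu=(\hat\mu_n)$ is a sequence of measurable maps from samples to probability measures on $\R^D$. With $W$ the $1$-Wasserstein distance, its normalized risk at a distribution $\mu$ is
\[
R_n(\hat\mu,\mu)=n^{1/d}\,\E\, W(\hat\mu_n,\mu),
\]
where the sample is drawn from $\mu$. The following assumptions express that $P$ has dimension $d$, which need not be an integer.
\begin{enumerate}[label={A.\arabic*}]
\item\label{A1} The support $\Omega$ of $P$ can be covered by $Cr^{-d}$ balls of radius $r$, for all $0<r\leq1$.
\item\label{A2} $P$ is absolutely continuous with respect to $\cH^d$.
\end{enumerate}
When $d>2$, they imply that $R_n\asymp1$ for the empirical measure $P_n$. If $d<D$, ordinary kernel smoothing does not improve this order (Lemma \ref{lem:baseline}). We determine when some estimator achieves $R_n\to0$.

The question is empty for a single $P$, since an estimator may simply guess $P$. We therefore ask for success at each member of a neighbourhood
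\[
\cN_\eps(P)=\Big\{F_\#(wP):\ \|F-\mathrm{id}\|_\infty\leq\eps,\ \Lip(F-\mathrm{id})\leq\eps,\ \|w-1\|_\infty\leq\eps,\ \textstyle\int w\,dP=1\Big\},
\]
where $F:\R^D\to\R^D$ and $0<\eps\leq1/2$. Our estimator is a kernel estimator with variable bandwidth matrices that are allowed to be singular:
\begin{equation}\label{eq:kde}
\hat P_n=\frac1m\sum_{i=1}^m\mathrm{Law}\big(X_i+H(X_i)U\big),\qquad U\text{ uniform on }[-1,1]^D,\quad m=\lfloor n/3\rfloor .
\end{equation}
The matrix field $H$ is chosen from the remaining data, as described in Section \ref{sec:main}. The procedure has no tuning parameter and is not told $d$.

\begin{theorem}[When smoothing helps]\label{thm:main}
Let $d>2$ and let $P$ satisfy \ref{A1} and \ref{A2}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $P(E)=0$ for every purely $1$-unrectifiable Borel set $E$.
\item $R_n(\hat P,\mu)\to0$ for every $\mu\in\cN_{1/2}(P)$.
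\item There are $\eps>0$ and an estimator $\hat\mu$ such that $R_n(\hat\mu,\mu)\to0$ for every $\mu\in\cN_\eps(P)$.
\end{enumerate}
The implication from (a) to (b) does not use \ref{A2}.
\end{theorem}

Every density on a $d$-rectifiable set satisfies (a), with no smoothness of the set or the density. However, (a) asks for much less than $d$-rectifiability. One family of curves through the data is enough, even if the data is fractal in all other directions.

The number of independent directions of such curves controls the size of the gain. This number is the dimension of the \emph{decomposability bundle} $V(P,x)$, recalled in Section \ref{sec:prelim}.

\begin{theorem}[The size of the gain]\label{thm:gain}
Let $d>2$ and let $P$ satisfy \ref{A1} and \ref{A2}. For an integer $k\geq1$ put
\[
s_k=\frac{2d}{\min\{k,d-2\}}.
\]
\begin{enumerate}[label=(\roman*)]
\item Suppose that $P=G_\#\lambda$, where $\lambda=\rho(y,z)\,dy\,\nu(dz)$ is a compactly supported distribution on $\R^k\times\R^q$, $q\geq 0$, the measure $\nu$ is finite, $\rho\in L^2(dy\otimes\nu)$, and $G$ is bi-Lipschitz on the support of $\lambda$. Then
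\[
\sum_n\frac{R_n(\hat P,\mu)^s}{n}<\infty\qquad\text{for all }s>s_k\text{ and all }\mu\in\cN_{1/2}(P).
\]
\item Suppose that $k\geq d-2$, or that $\dim V(P,x)\leq k$ on a set of positive probability. Then for every $0<s<s_k$, every $\eps>0$ and every estimator $\hat\mu$, there is $\mu\in\cN_\eps(P)$ with $\sum_nR_n(\hat\mu,\mu)^s/n=\infty$.
\end{enumerate}
In the setting of (i), the hypothesis of (ii) holds if $\nu$ is concentrated on a purely $1$-unrectifiable set.
\end{theorem}

By Kronecker's lemma, (i) gives risk at most $n^{-1/d}(\log n)^{-1/s}$ for all $n$ outside a set of logarithmic density zero. We do not decide the endpoint $s=s_k$.

The exponent stops improving at $k=d-2$ because errors in the local masses then dominate errors in the geometry. To detect the last two dimensions, we allow a small fraction $\eta$ of the mass to be misplaced. Let $\Pi_r(\mu,\nu)$ be the infimum of $\Prob(|X-Y|>r)$ over all couplings of $\mu$ and $\nu$, and set
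\[
R_{n,\eta}(\hat\mu,\mu)=n^{1/d}\inf\{r\geq0:\ \E\,\Pi_r(\hat\mu_n,\mu)\leq\eta\}.
\]
For this loss a simple estimator suffices. Let $\check P_n$ be the average over $i$ of the uniform distribution on the $d$-dimensional disc with centre $X_i$ and radius $Ln^{-1/d}$, taken in the affine plane through $X_i$ and its $d$ nearest neighbours. Ties are broken lexicographically, and a fixed direction is used if these points do not span a $d$-plane.

\begin{theorem}[A statistical characterization of rectifiability]\label{thm:rect}
Let $d\geq1$ be an integer and let $P$ have a density with respect to $\cH^d$ on an arbitrary Borel subset of $\R^D$.
\begin{enumerate}[label=(\roman*)]
\item If $P$ is concentrated on a $d$-rectifiable set, then for every $\eta>0$ and all sufficiently large $L$, depending on $P$ and $\eta$,
\[
\sum_n\frac{R_{n,\eta}(\check P,\mu)^2}{n}<\infty\qquad\text{for all }\mu\in\cN_{1/2}(P).
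\]
\item Otherwise, for every $\eps>0$ there is $\eta>0$ such that every estimator $\hat\mu$ has $\sum_nR_{n,\eta}(\hat\mu,\mu)^2/n=\infty$ for some $\mu\in\cN_\eps(P)$.
\end{enumerate}
\end{theorem}

All three theorems concern a fixed distribution as $n\to\infty$. The upper bounds are not uniform over the neighbourhood, and each lower bound is witnessed by one distribution that does not change with $n$. The estimator $\hat P_n$ uses an exhaustive search, and we do not claim that it is efficient to compute.

\subsection*{Outline} After a review of earlier work, Section \ref{sec:prelim} collects the facts that we need from geometric measure theory and optimal transport. Sections \ref{sec:main}, \ref{sec:gain} and \ref{sec:rect} prove the three theorems in order. Section \ref{sec:example} applies them to sparse, low rank and fractal data.

\subsection*{Related Literature} The rate $n^{-1/d}$ for the empirical measure goes back to Dudley \cite{Dud}; see \cite{WB,DFM} for later results in terms of covering numbers, and \cite{SP} for minimax lower bounds. The same rate is obtained in \cite{SBD} for Lipschitz images of the uniform distribution on a cube. Faster rates are known for smooth densities \cite{NWB}, for smooth densities on unknown smooth manifolds \cite{Div,TY}, and for smooth generators \cite{SAL}. These results give polynomial gains under strong sufficient conditions. We are not aware of an earlier necessary and sufficient condition for a gain, or of a gain on general rectifiable sets.

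Several ingredients are borrowed. Kernels flattened along estimated tangent spaces appear in \cite{VB}. Our selection rule adapts the minimum distance method of \cite{Yat,DL}. That a minimax rate can be beaten at every fixed parameter was studied in \cite{BLZ}, and lower bounds for a fixed distribution by randomizing at infinitely many scales appear in \cite{AGK}. Our deformations are made from the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}, in the form given by Alberti and Marchese \cite{AM}, who used them to construct nondifferentiable functions.

Theorem \ref{thm:rect} is a statistical counterpart of the square function characterizations of rectifiability in \cite{Jon,AT,TT}. The square summability in our upper bounds is the elementary $L^2$ case of Dorronsoro's theorem \cite{Dor}. The last step of the converse uses a theorem of De Philippis and Rindler \cite{DPR}.

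\section{Preliminaries}\label{sec:prelim}

Constants $c,C>0$ may depend on $d$, $D$, $\eps$ and the distribution under study, but not on the sample size or on the scales $a,h,j,l$ introduced below.

A set is \emph{$k$-rectifiable} if countably many Lipschitz images of $\R^k$ cover it up to an $\cH^k$-null set. It is \emph{purely $k$-unrectifiable} if it meets every $k$-rectifiable set in an $\cH^k$-null set. Under \ref{A2}, the upper $d$-density of $P$ is finite $P$-almost everywhere \cite[Theorem 6.9]{Mat}. Hence every Borel set of positive probability contains a compact set $E_0$ with
\begin{equation}\label{eq:frostman}
P(E_0)>0,\qquad P(B(x,r))\leq Cr^d\quad\text{for all }x\in E_0,\ r>0.
\end{equation}

\begin{definition}[Decomposability bundle \cite{AM}]
The bundle $V(P,\cdot)$ is the smallest Borel field of linear subspaces of $\R^D$, up to $P$-null sets, with the following property. Whenever $(E_t)$ is a measurable family of $1$-rectifiable sets with $\int\cH^1|_{E_t}\,dt\ll P$, the tangent line of $E_t$ at $x$ lies in $V(P,x)$ for $\cH^1$-almost every $x\in E_t$ and almost every $t$.
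\end{definition}

\begin{theorem}[{\cite[Theorem 1.1, Proposition 2.9, Section 6, Lemmas 4.12 and 7.5]{AM}}]
Let $P$ be a probability measure on $\R^D$ and $B$ a Borel set.
\begin{enumerate}[label={V.\arabic*}]
\item\label{V1} $V(P,x)=\{0\}$ for $P$-almost every $x\in B$ if and only if $P|_B$ is concentrated on a purely $1$-unrectifiable set. If $P$ has a density with respect to $\cH^d$ on a $d$-rectifiable set, then $V(P,x)$ is its approximate tangent space.
\item\label{V2} Every Lipschitz function is differentiable along $V(P,x)$ at $P$-almost every $x$.
\item\label{V3} If $v$ is a bounded Borel vector field with $v(x)\in V(P,x)$ almost everywhere, there is a finite vector measure $T$ such that $\operatorname{div}T$ is a finite measure and $T-vP$ is singular to $P$.
\item\label{V4} Let $e$ be a unit vector and $0<a\leq1/4$. Suppose that $|v\cdot e|\leq a|v|$ for all $v\in V(P,x)$ and almost every $x\in B$. For every $\delta>0$ there are a compact set $K\subset B$ with $P(B\setminus K)<\delta$ and a smooth function $\omega$ with $0\leq\omega\leq\delta$ and $|\nabla\omega|\leq2$ on $\R^D$, and $|\nabla\omega-e|\leq3a$ on $K$.
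\end{enumerate}
\end{theorem}

Statement \ref{V4} is the combination of the two cited lemmas for the cone $\{v:v\cdot e\geq2a|v|\}$.

Recall that $W(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$. We write $W^{(b)}$ for the transport cost with the truncated distance $\min\{|x-y|,b\}$, so that
\begin{equation}\label{eq:trunc}
W^{(b)}\leq W\qquad\text{and}\qquad W^{(b)}\leq r+b\,\Pi_r .
\end{equation}
Let $\cD_s$ be the half-open dyadic cubes of side $s$, and let $\pi_s$ send a point to the centre of its cube. Let $r\leq1$ be dyadic. Telescoping the differences $f\circ\pi_s-f\circ\pi_{2s}$ shows that, for $1$-Lipschitz $f$ and distributions on a fixed bounded set,
\begin{equation}\label{eq:dyadic}
|f-f\circ\pi_r|\leq Cr,\qquad\Big|\int f\circ\pi_r\,d(\mu-\nu)\Big|\leq C\sum_{r\leq s\leq1}s\sum_{Q\in\cD_s}|\mu(Q)-\nu(Q)|.
\end{equation}
Here and below, sums over side lengths $s$ run over powers of two. The first claim of the next lemma is classical \cite{Dud,WB}.

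\begin{lemma}\label{lem:baseline}
If $d>2$ and \ref{A1} and \ref{A2} hold, then $\E W(P_n,P)\asymp n^{-1/d}$. If also $d<D$, $K$ is a bounded compactly supported probability density on $\R^D$, and $K_h=h^{-D}K(\cdot/h)$, then $\E W(P_n*K_h,P)\geq cn^{-1/d}$ for all $0<h\leq1$.
\end{lemma}

\begin{proof}
By \ref{A1} and Cauchy--Schwarz, $\sum_{Q\in\cD_s}\E|P_n(Q)-P(Q)|\leq Cs^{-d/2}n^{-1/2}$. The upper bound follows from \eqref{eq:dyadic} with $r\asymp n^{-1/d}$. By \eqref{eq:frostman}, any $n$ balls of radius $cn^{-1/d}$ miss half of the mass of $E_0$, which gives the lower bound.

Consequently $\E W(P_n*K_h,P)\geq cn^{-1/d}-Ch$. Moreover, $P|_{E_0}*K_h$ has density at most $Ch^{d-D}$, while the $\delta h$-neighbourhood of $\Omega$ has volume at most $C(\delta h)^{D-d}$. Fixing a small $\delta$ and testing against $\dist(\cdot,\Omega)$ gives $\E W(P_n*K_h,P)\geq ch$. The two bounds together prove the second claim.
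\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection*{The estimator}
We first describe how to select one of finitely many compactly supported distributions $\nu_1,\ldots,\nu_M$ using the empirical measure $P'_m$ of $m$ fresh samples. Fix a sequence of $1$-Lipschitz functions that is dense for locally uniform convergence. For each pair $(i,i')$, take the first function in the sequence with $\int f\,d(\nu_i-\nu_{i'})\geq\frac12W(\nu_i,\nu_{i'})$. Let $\|\sigma\|$ be the maximum of $|\int f\,d\sigma|$ over these functions, and select the first $\hat\nu$ in the list that minimizes $\|\nu_i-P_m'\|$.

For a Markov kernel $S$, write $S\mu=\int S\delta_x\,\mu(dx)$. Let $S_H\delta_x$ be the law of $x+H(x)U$, so that \eqref{eq:kde} is $S_HP_m$. For integers $j,l\geq1$, let $\cB_{j,l}$ consist of the matrix fields $H$ that are constant on each cube of $\cD_{2^{-j}}$ and for which the entries of $2^jH$ are multiples of $2^{-l}$ in $[-2^l,2^l]$.

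Split the sample into three blocks of size $m$. Let $N_j$ be the number of cubes of $\cD_{2^{-j}}$ hit by the first block, and put
\[
\mathcal C_t=\{P_m\}\cup\{S_HP_m:\ H\in\cB_{j,l},\ j+lN_j\leq t\}.
\]
Only the values of $H$ on occupied cubes matter, so $\log|\mathcal C_t|\leq Ct$. For each $t=1,\ldots,n$, select an element of $\mathcal C_t$ with the second block. Then select one of these $n$ distributions with the third block. This is $\hat P_n$. For $n<3$ we take $\hat P_n=P_n$.

The following lemma makes a search over exponentially many fields affordable, because its exponent is smaller than the usual $1/2$.

\begin{lemma}\label{lem:select}
If $d>2$ and \ref{A1} holds, then
\[
\E W(\hat\nu,P)\leq5\min_iW(\nu_i,P)+C(\log2M)^{1/2-1/d}m^{-1/2}.
\]
\end{lemma}

\begin{proof}
For each $i$,
\[
\tfrac12W(\hat\nu,\nu_i)\leq\|\hat\nu-\nu_i\|\leq2\|\nu_i-P_m'\|\leq2W(\nu_i,P)+2\|P_m'-P\|.
\]
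Split each of the at most $M^2$ test functions as $(f-f\circ\pi_r)+f\circ\pi_r$. Apply Hoeffding's maximal inequality to the first parts and \eqref{eq:dyadic} to the second. This gives
\[
\E\|P_m'-P\|\leq Cm^{-1/2}\big(r\sqrt{\log2M}+r^{1-d/2}\big).
\]
Choose $r\asymp(\log2M)^{-1/d}$.
\end{proof}

Fix an integer $k\geq1$ and put $\kappa=\min\{k,d-2\}>0$. Given $l$ and $n$, let $a=2^{-l}$ and let $h=2^{-j}$ be the smallest dyadic number such that
\begin{equation}\label{eq:scale}
m\geq h^{-d}a^{\kappa-d}.\qquad\text{Then}\quad ah\asymp a^{\kappa/d}n^{-1/d}.
\end{equation}
We call $(l,n)$ \emph{admissible} if $l\geq l_0$ and $n\geq2^{l_0l}$, where $l_0$ is a large constant. For such pairs $j\geq1$ and $\sqrt{(\log n)/n}\leq ah$.

\begin{lemma}\label{lem:oracle}
Assume $d>2$ and \ref{A1}. If $(l,n)$ is admissible and $H\in\cB_{j,l}$ is deterministic, then
\[
\E W(\hat P_n,P)\leq C\,\E W(S_HP_m,P)+Clah .
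\]
\end{lemma}

\begin{proof}
By \ref{A1}, $S_HP_m$ belongs to $\mathcal C_t$ for a deterministic $t\leq Clh^{-d}$. Since $d-\kappa\geq2$, we have $m\geq h^{-d}a^{-2}$. Thus $t\leq n$ and $t^{1/2-1/d}m^{-1/2}\leq Clah$. Apply Lemma \ref{lem:select} to each of the two selections, conditionally on the earlier blocks. The second selection costs at most $C\sqrt{(\log n)/n}$.
\end{proof}

Next we show that spreading each sample in $k$ directions lowers the fluctuations.

\begin{lemma}\label{lem:variance}
Let $d>2$, let $(l,n)$ be admissible, and let $\mu$ be a distribution on a Euclidean space satisfying \ref{A1}, with empirical measure $\mu_m$. Suppose that $S$ moves points by at most $Ch$ and that $S\delta_x(Q)\leq C(s/h)^k$ for all $x$ and all cubes $Q$ of side $s$. Then
\[
\E W(S\mu_m,\mu)\leq CW(S\mu,\mu)+Clah.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:dyadic} to $S\mu_m$ and $S\mu$ with $r=ah$. For $Q\in\cD_s$, the number $S\mu_m(Q)$ is an average of independent variables in $[0,b_s]$, where $b_s=C\min\{1,s/h\}^\kappa$. Hence
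\[
\E|S\mu_m(Q)-S\mu(Q)|\leq\min\Big\{2S\mu(Q),\sqrt{b_sS\mu(Q)/m}\Big\}.
\]
Let $\delta(x)$ be the distance from $x$ to the support of $\mu$. By the first bound, the cubes at distance more than $s$ from the support contribute at most
\[
2\sum_ss\,S\mu(\delta>s)\leq4\int\delta\,dS\mu\leq4W(S\mu,\mu).
\]
At most $Cs^{-d}$ cubes of side $s$ remain. By Cauchy--Schwarz they contribute at most $Cs\sqrt{b_ss^{-d}/m}$. For $r\leq s\leq h$, inequality \eqref{eq:scale} bounds this by $Cs(r/s)^{(d-\kappa)/2}\leq Cr$. There are $l+1$ such scales. For $s\geq h$ the bounds decrease geometrically, since $d>2$.
\end{proof}

Smoothing at scale $h$ in a general direction has bias of order $h$. Along the decomposability bundle, the bias is smaller.

\begin{lemma}\label{lem:bias}
Let $v$ be a Borel unit vector field with $v(x)\in V(P,x)$ almost everywhere, and let $S\delta_x$ be uniform on the segment $x+h[-1,1]v(x)$. Then $W(SP,P)=o(h)$ as $h\to0$.
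\end{lemma}

\begin{proof}
Take $T$ from \ref{V3} and a Borel set $B$ with $T|_B=vP$. For $\chi\in C_c^\infty$ and a bounded $C^1$ function $g$ with $|\nabla g|\leq1$, integration by parts gives
\[
\Big|\int v\cdot\nabla g\,dP\Big|\leq\|1_B-\chi\|_{L^1(|T|)}+C_\chi\|g\|_\infty .
\]
The first term can be made arbitrarily small. So the left side tends to zero as $\|g\|_\infty\to0$, uniformly over such $g$.

Now let $f$ be $C^1$ and $1$-Lipschitz, and let $u$ be a smooth compactly supported vector field with $|u|\leq1$. With $b(t)=\frac12\operatorname{sgn}(t)(1-|t|)$,
\[
\frac12\int_{-1}^1f(x+thu(x))\,dt-f(x)=h\int_{-1}^1b(t)\,u(x)\cdot\nabla f(x+thu(x))\,dt .
\]
Put $g(x)=\int_{-1}^1b(t)f(x+thu(x))\,dt$. As $\int b=0$ and $\int|b|=1/2$, we have $|g|\leq h$, and $|\nabla g|\leq1$ once $h\|\nabla u\|_\infty\leq1$. The integral on the right of the display differs from $u\cdot\nabla g$ by at most $h\|\nabla u\|_\infty$. Replacing $u$ by $v$ on both sides, we obtain
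\[
\frac1h\Big|\int f\,d(SP-P)\Big|\leq\Big|\int v\cdot\nabla g\,dP\Big|+2\|u-v\|_{L^1(P)}+h\|\nabla u\|_\infty .
\]
Take the supremum over $f$, let $h\to0$, and then let $u\to v$ in $L^1(P)$.
\end{proof}

\subsection*{The lower bound}
We use the following form of Assouad's argument. Let $\xi=(\xi_Q)$ be a countable family of independent uniform signs, and let $\xi^Q$ be $\xi$ with the sign $\xi_Q$ reversed. We write $\Prob_\xi$ and $\E_\xi$ for averages over the signs, and keep $\E$ for the sample.

\begin{lemma}\label{lem:assouad}
Let $\mu_\xi$ be a random distribution, $\cQ$ a finite set of indices, and $b,\delta>0$. For $Q\in\cQ$ let $\Psi_Q$ be a function that may depend on $\xi$ but not on $\xi_Q$, and put $\Delta_Q=|\int\Psi_Q\,d(\mu_\xi-\mu_{\xi^Q})|$. Suppose that
\begin{enumerate}[label=(\arabic*)]
\item every signed sum $\sum_{Q\in\cQ}\pm\Psi_Q$ is $C$-Lipschitz and bounded by $Cb$;
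\item $\mathrm{TV}(\mu_\xi^{\otimes n},\mu_{\xi^Q}^{\otimes n})\leq1-c$ for all $Q\in\cQ$;
\item $\sum_Q\Delta_Q\leq C\delta$ almost surely, and $\E_\xi\sum_Q\Delta_Q\geq c\delta$.
\end{enumerate}
Then every estimator satisfies $\Prob_\xi\{\E W^{(b)}(\hat\mu_n,\mu_\xi)\geq c'\delta\}\geq c'$, where $c'>0$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
Let $Y_Q(\xi)=\E\min\{\Delta_Q,|\int\Psi_Q\,d(\hat\mu_n-\mu_\xi)|\}$ and $Y=\sum_QY_Q$. For a given sample, the minima corresponding to $\xi$ and $\xi^Q$ add up to at least $\Delta_Q$. By (2), $Y_Q(\xi)+Y_Q(\xi^Q)\geq c\Delta_Q$. So $\E_\xi Y\geq c^2\delta/2$, while $Y\leq C\delta$. It follows that $Y\geq c^2\delta/4$ with probability at least $c^2/(4C)$. Finally, (1) gives $Y\leq2C\,\E W^{(b)}(\hat\mu_n,\mu_\xi)$.
\end{proof}

To extract a single distribution we use the following fact about events $\mathcal A_n$ and numbers $u_n\geq0$:
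\begin{equation}\label{eq:fatou}
\inf_n\Prob_\xi(\mathcal A_n)>0\ \text{ and }\ \sum_nu_n=\infty\quad\Longrightarrow\quad\Prob_\xi\Big\{\sum_nu_n1_{\mathcal A_n}=\infty\Big\}>0.
\end{equation}
It is the reverse Fatou lemma applied to $\sum_{n\leq N}u_n1_{\mathcal A_n}/\sum_{n\leq N}u_n$. For the rest of the paper, fix a decreasing sequence $a_j\in(0,1/4]$ such that
\begin{equation}\label{eq:aj}
\sum_ja_j^2\leq1,\qquad\sum_ja_j^\sigma=\infty\quad\text{for every }\sigma<2.
\end{equation}

The next lemma is the main construction. We want to hide bumps of slope about one at infinitely many scales inside a single Lipschitz map. Their slopes would normally add up. We avoid this by stretching the bumps along $V(P,x)$, and by using \ref{V4} to erase their slopes in the other directions on most of the data.

\begin{lemma}\label{lem:deform}
Let $d>0$, let $P$ satisfy \ref{A2}, and suppose that $\dim V(P,x)=k<D$ on a set of positive probability, where $k\geq0$. Let $\eps>0$. There are $c>0$, integers $n_j\geq2n_{j-1}$ and a random $\mu_\xi\in\cN_\eps(P)$ such that, for every estimator, all large $j$ and all $n\leq n_j$,
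\[
\Prob_\xi\big\{\E W^{(r_j)}(\hat\mu_n,\mu_\xi)\geq cr_j\big\}\geq c,\qquad\text{where } r_j=a_j^{k/d}n_j^{-1/d}.
\]
\end{lemma}

\begin{proof}
Write $x=(y,z)\in\R^k\times\R^{D-k}$ and let $e$ be the last coordinate vector. After a rotation, Lusin's theorem gives a compact set $E_0$ satisfying \eqref{eq:frostman} on which $V(P,x)$ is the graph of a linear map $A(x):\R^k\to\R^{D-k}$, with $A$ continuous and $\|A\|\leq1$. Fix $0<p_0<P(E_0)$ and $\Phi\in C_c^\infty((0,1)^D)$ with $\int(\partial_e\Phi)^2=2$. Put $O_0=\R^D$ and $n_0=r_0=1$.

Steps 1 and 2 are carried out for $j=1,2,\ldots$ in turn. They start from a compact set $E_{j-1}\subset E_0$ with $P(E_{j-1})>p_0$ and an open set $O_{j-1}\supset E_{j-1}$. We write $a=a_j$ and $r=r_j$.

\emph{Step 1: boxes.} Choose finitely many disjoint compact sets $K_i\subset E_{j-1}$ of total mass greater than $p_0$, and maps $A_i$ of norm at most one, with $\|A-A_i\|\leq a$ on $K_i$. For shifts $t_i\in[0,1]^D$ let
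\[
\psi_i(y,z)=r^{-1}(ay,\,z-A_iy)+t_i.
\]
The boxes of generation $j$ are the sets $Q=\psi_i^{-1}(\iota+(0,1)^D)$, $\iota\in\mathbb Z^D$, that meet $K_i$. They have diameter at most $Cr/a$. To such a box attach the functions
\[
\Phi_Q=r\,\Phi(\psi_i-\iota),\qquad g_Q=r\,\partial_e\Phi_Q=r\,(\partial_e\Phi)(\psi_i-\iota).
\]
Both are supported in $Q$, bounded by $Cr$ and $C$-Lipschitz. Also $|\partial_e^2\Phi_Q|\leq C/r$, and the derivative of $g_Q$ along the graph of $A_i$ is at most $Ca$.

For a uniformly random $t_i$, the boundaries of the boxes are almost surely $P$-null, and the sum of $\int_{K_i}(g_Q/r)^2dP$ over the boxes attached to $K_i$ has mean $2P(K_i)$. Fix $t_i$ so that the boundaries are null and this sum is at least $2P(K_i)$.

A box is a union of at most $Ca^{-k}$ sets of diameter $Cr$. So \eqref{eq:frostman} gives $P(Q\cap E_0)\leq C_1a^{-k}r^d=C_1/n_j$. Call $Q$ \emph{light} if $P(Q)\leq2C_1/n_j$. Any other box has $P(Q)\leq2P(Q\setminus E_0)$. The other boxes therefore have total mass at most $2P(0<\dist(\cdot,E_0)\leq Cr/a)$, which tends to zero as $n_j\to\infty$. We can thus fix $n_j\geq2n_{j-1}$ so large that:
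\begin{itemize}
\item the boxes are disjoint, lie in $O_{j-1}$, and each meets only one $K_i$;
\item $r_j\leq2^{-j}r_{j-1}$;
\item on each box, the oscillations of the gradients of all functions $\varphi_{Q'}$ built in Step 2 for earlier generations add up to at most one;
\item the light boxes satisfy
\begin{equation}\label{eq:light}
\sum_{Q\text{ light}}\int g_Q^2\,dP\geq p_0r^2 .
\end{equation}
\end{itemize}

\emph{Step 2: erasing the slopes.} Fix $i$ and an orthonormal basis $e_1,\ldots,e_{D-k}$ of the orthogonal complement of the graph of $A_i$. Each $e_\ell$ satisfies the hypothesis of \ref{V4} on $K_i$. Let $\omega_\ell$ be the resulting functions and $K_i'$ the intersection of the resulting compact sets. For a box attached to $K_i$ put
\[
\varphi_Q=g_Q-\sum_\ell\omega_\ell\,\partial_{e_\ell}g_Q,\quad\text{so that}\quad
\nabla\varphi_Q=\nabla g_Q-\sum_\ell(\partial_{e_\ell}g_Q)\nabla\omega_\ell-\sum_\ell\omega_\ell\nabla\partial_{e_\ell}g_Q .
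\]
On $K_i'$ the first sum cancels the normal part of $\nabla g_Q$ up to $Ca$. The second sum is uniformly small if the parameter $\delta$ in \ref{V4} is small. For small $\delta$ we therefore have $P(\bigcup_iK_i')>p_0$, $\varphi_Q\in C_c^\infty(Q)$, and
\[
|\varphi_Q-g_Q|\leq2^{-j}r,\qquad|\nabla\varphi_Q|\leq C_2,\qquad|\nabla\varphi_Q|<C_2a\ \text{ on }K_i',
\]
with $C_2$ independent of $j$. Let $O_j=\bigcup_Q\{x\in Q:|\nabla\varphi_Q(x)|<C_2a\}$. This open set contains almost all of $\bigcup_iK_i'$, so we can choose a compact $E_j\subset O_j\cap E_{j-1}$ with $P(E_j)>p_0$. This completes the recursion. Since boxes are connected, each box lies in exactly one box of every earlier generation.

\emph{Step 3: the random map.} Give each box an independent sign $\xi_Q$. Put $f_0=0$ and
\[
f_j=f_{j-1}+\sum_{Q\text{ of generation }j}\theta_Q\xi_Q\varphi_Q,\qquad\theta_Q=1\Big\{\sup_Q|\nabla f_{j-1}|\leq2C_2+1\Big\}.
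\]
By induction, $|\nabla f_j|\leq3C_2+1$ everywhere. The $f_j$ converge uniformly to a function $f$ with the same Lipschitz bound and with $|f|\leq C$. For a small constant $\tau>0$ define
\[
F_j=\mathrm{id}+\tau f_je,\qquad F=\mathrm{id}+\tau fe,\qquad\mu_\xi=F_\#P .
\]
We take $\tau$ small enough that $\mu_\xi\in\cN_\eps(P)$ and $\Lip(\tau f_j)\leq1/2$.

Let $Q$ have generation $j$ and fix $x\in Q$. Since $x\in O_{j-1}\subset\cdots\subset O_1$, the vector $\nabla f_{j-1}(x)$ is a sum of martingale differences of lengths at most $C_2a_1,\ldots,C_2a_{j-1}$. Its second moment is at most $C_2^2$ by \eqref{eq:aj}. As $\nabla f_{j-1}$ oscillates by at most one on $Q$, Chebyshev's inequality gives
\begin{equation}\label{eq:active}
\Prob_\xi(\theta_Q=1)\geq3/4 .
\end{equation}
Every later box is either contained in $Q$ or disjoint from it. Hence reversing $\xi_Q$ changes $F$ only on $Q$, and by at most $Cr_j$.

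\emph{Step 4: testing.} We apply Lemma \ref{lem:assouad} to the light boxes of generation $j$, with $b=\delta=r$ and $\Psi_Q=\Phi_Q\circ F_{j-1}^{-1}$. Condition (1) holds because the $\Phi_Q$ have disjoint supports and $F_{j-1}^{-1}$ is $2$-Lipschitz. For (2), generate both samples from the same $n$ draws from $P$. They agree when no draw falls in $Q$, which has probability at least $(1-2C_1/n_j)^{n_j}\geq c$ for large $j$. Also $\Delta_Q\leq CrP(Q)$, which is the first half of (3).

For the second half, suppose that $\theta_Q=1$, and let $F^\pm$ be the maps with $\xi_Q=\pm1$. For $x\in Q$,
\[
F^\pm(x)=F_{j-1}(x)\pm\tau g_Q(x)e+O(2^{-j}r).
\]
The map $F_{j-1}$ preserves each line parallel to $e$ and has derivative in $[1/2,3/2]$ along it. So there are $q_\pm\in[2/3,2]$ with
\[
\Psi_Q(F^\pm(x))=\Phi_Q\big(x\pm\tau q_\pm g_Q(x)e\big)+O(2^{-j}r).
\]
Since $\partial_e\Phi_Q=g_Q/r$ and $|\partial_e^2\Phi_Q|\leq C/r$, Taylor's formula yields
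\[
\Psi_Q(F^+(x))-\Psi_Q(F^-(x))\geq\Big(\frac43-C\tau\Big)\frac{\tau g_Q(x)^2}{r}-C2^{-j}r .
\]
We may assume $C\tau\leq1/3$. Integrate over $Q$, sum over the light boxes, and use \eqref{eq:light} and \eqref{eq:active}. This gives $\E_\xi\sum_Q\Delta_Q\geq(\frac34\tau p_0-C2^{-j})r$, which proves (3) for large $j$.
\end{proof}

{\em Proof of Theorem \ref{thm:main}.} Assume (a). Both (a) and \ref{A1} pass to every member of $\cN_{1/2}(P)$, so it suffices to prove (b) for $\mu=P$. By \ref{V1}, there is a Borel unit vector field $v$ with $v(x)\in V(P,x)$ almost everywhere. Take $k=1$, fix $l\geq l_0$ and let $n\to\infty$, so that $h\to0$ in \eqref{eq:scale}. For the kernel $S$ of Lemma \ref{lem:bias}, Lemma \ref{lem:variance} gives $\E W(SP_m,P)\leq o(h)+Clah$.

Let $v_h$ be the average of $v$ with respect to $P$ on each cube of $\cD_h$. By martingale convergence, $v_h\to v$ in $L^1(P)$. Let $H\in\cB_{j,l}$ be obtained by rounding the matrix whose first column is $hv_h$ and whose other columns vanish. Using the same $U$ in both kernels shows that $\E W(S_HP_m,SP_m)\leq o(h)+Cah$. By Lemma \ref{lem:oracle} and \eqref{eq:scale},
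\[
\limsup_nR_n(\hat P,P)\leq Cl\,2^{-l\kappa/d}.
\]
Letting $l\to\infty$ proves (b). Clearly (b) implies (c).

If (a) fails, then \ref{V1} shows that Lemma \ref{lem:deform} applies with $k=0$, in which case $r_j=n_j^{-1/d}$. Given $\eps$ and an estimator, \eqref{eq:trunc} and \eqref{eq:fatou} provide a $\xi$ with $R_{n_j}(\hat\mu,\mu_\xi)\geq c$ for infinitely many $j$. So (c) fails. \qed

\section{Proof of Theorem \ref{thm:gain}}\label{sec:gain}

The upper bound uses the fact that a Lipschitz map is nearly affine at most scales. Let $\gamma_t$ be the centred Gaussian density on $\R^k$ with covariance $t^2I$.

\begin{lemma}\label{lem:fourier}
Let $G$ be a compactly supported Lipschitz map on $\R^k$, let $0<a\leq1$, and put $J=\nabla G*\gamma_{h/a}$. For $|u|\leq R$,
\[
\int\Big|\frac{G(y+hu)-G(y)}{h}-J(y)u\Big|^2dy\leq C_R\int|\widehat{\nabla G}(\zeta)|^2\min\Big\{\frac{h|\zeta|}{a},1,\frac1{h|\zeta|}\Big\}^2d\zeta .
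\]
\end{lemma}

\begin{proof}
The function on the left is obtained from $G$ by the Fourier multiplier
\[
h^{-1}(e^{ih\zeta\cdot u}-1)-i(\zeta\cdot u)e^{-h^2|\zeta|^2/(2a^2)}.
\]
Each of the two terms is at most $C_R\min\{|\zeta|,1/h\}$, and each is within $C_Rh|\zeta|^2/a$ of $i\zeta\cdot u$. Now apply Plancherel's theorem.
\end{proof}

The second lemma explains the saturation at $d-2$. It changes only the weights, and so it applies to any geometry.

\begin{lemma}\label{lem:weights}
Let $P$ satisfy \ref{A2}, let $\eps>0$, and put $n_j=a_j^{-2}2^{jd}$. There are $c>0$ and a random $\mu_\xi\in\cN_\eps(P)$ such that, for every estimator, all large $j$ and all $n\leq n_j$,
\[
\Prob_\xi\big\{\E W(\hat\mu_n,\mu_\xi)\geq c\,a_j^{(d-2)/d}n_j^{-1/d}\big\}\geq c.
\]
\end{lemma}

\begin{proof}
Give each dyadic cube a sign, and let $Q_j(x)$ be the cube of $\cD_{2^{-j}}$ containing $x$. By \eqref{eq:aj}, the series $\Sigma(x)=\sum_ja_j\xi_{Q_j(x)}$ converges for almost every $(\xi,x)$. Put $w=1+\tau\sin\Sigma$, $Z=\int w\,dP$ and $\mu_\xi=wP/Z$. For small $\tau>0$ this lies in $\cN_\eps(P)$.

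Let $h=2^{-j}$, take $E_0$ from \eqref{eq:frostman}, and let $\cQ$ consist of the cubes of $\cD_h$ that meet $E_0$. Put $\Psi_Q=(h-\dist(\cdot,Q))_+$. These functions have boundedly overlapping supports, each of probability at most $Ch^d$. In particular, condition (1) of Lemma \ref{lem:assouad} holds with $b=h$.

Let the subscripts $\pm$ refer to $\xi_Q=\pm1$, and write $\Sigma=\Sigma'+a_j\xi_Q$ on $Q$. Then $w_+-w_-=2\tau\sin(a_j)\cos(\Sigma')1_Q$. Since $\E_\xi\cos\Sigma'\geq1-\frac12\sum_ia_i^2\geq\frac12$,
\[
|Z_+-Z_-|\leq2\tau a_jP(Q),\qquad\E_\xi|Z_+-Z_-|\geq\tau\sin(a_j)P(Q).
\]
It follows that $\chi^2(\mu_+,\mu_-)\leq Ca_j^2P(Q)\leq C/n_j$. The $n$-fold products thus have bounded Kullback--Leibler divergence, which gives (2). Because $\Psi_Q=h$ on $Q$,
\[
\int\Psi_Q\,d(\mu_+-\mu_-)=\frac{Z_+-Z_-}{Z_+}\Big(h-\int\Psi_Q\,d\mu_-\Big).
\]
So $\Delta_Q\asymp h|Z_+-Z_-|$ for large $j$. As $\sum_{Q\in\cQ}P(Q)\geq P(E_0)$, condition (3) holds with $\delta=a_jh=a_j^{(d-2)/d}n_j^{-1/d}$.
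\end{proof}

{\em Proof of Theorem \ref{thm:gain}.} (i) The hypotheses pass to every member of $\cN_{1/2}(P)$, so we treat $\mu=P$. Extend $G$ to a compactly supported Lipschitz map on $\R^k\times\R^q$. Write $X_i=G(Y_i,Z_i)$ with $(Y_i,Z_i)\sim\lambda$, and note that $\lambda$ satisfies \ref{A1}. Fix $l\geq l_0$ and $a=2^{-l}$. For $h=2^{-j}$, let $S\delta_{(y,z)}$ be the law of $(y+hU',z)$, where $U'$ consists of the first $k$ coordinates of $U$. Put $J=\nabla_yG*\gamma_{h/a}$, with convolution in $y$, and define
\[
\alpha_j=\frac{W(S\lambda,\lambda)}{h},\qquad\beta_j=\E\Big|\frac{G(Y_1+hU',Z_1)-G(Y_1,Z_1)}{h}-J(Y_1,Z_1)U'\Big| .
\]
We claim that
\begin{equation}\label{eq:squares}
\sum_{j\geq1}(\alpha_j^2+\beta_j^2)\leq Cl .
\end{equation}

To estimate $\alpha_j$, subtract a constant from a $1$-Lipschitz test function $f$ and cut it off outside a fixed ball, so that $\|\nabla_yf\|_{L^2(dy\otimes\nu)}\leq C$. The characteristic function of $U'$ differs from one by at most $C\min\{|\zeta|^2,1\}$. Plancherel's theorem in $y$ and Cauchy--Schwarz give
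\[
\alpha_j^2\leq C\iint|\hat\rho(\zeta,z)|^2\min\Big\{h|\zeta|,\frac1{h|\zeta|}\Big\}^2d\zeta\,\nu(dz).
\]
The sum over $j$ is at most $C\|\rho\|_2^2$. To estimate $\beta_j$, remove $\rho$ by Cauchy--Schwarz and apply Lemma \ref{lem:fourier} to each $G(\cdot,z)$. The squared minimum in that lemma sums over dyadic $h$ to at most $Cl$. This proves \eqref{eq:squares}.

The matrix $J$ is bounded. Since $J=G*\nabla\gamma_{h/a}$ and $G$ is Lipschitz in both variables, $J$ is $Ca/h$-Lipschitz in $(y,z)$. For $Q\in\cD_h$, the part of $G^{-1}(Q)$ in the support of $\lambda$ has diameter at most $Ch$, so $J$ oscillates there by at most $Ca$. On $Q$, let $H$ be a rounded value of $hJ$ on this set, padded with zero columns. Then $H\in\cB_{j,l}$ if $l_0$ is large, and
\[
\E W(S_HP_m,G_\#S\lambda_m)\leq h\beta_j+Cah,\qquad W(G_\#S\lambda_m,P)\leq CW(S\lambda_m,\lambda).
\]
Apply Lemma \ref{lem:variance} to $\lambda$, and then Lemma \ref{lem:oracle}. For admissible $(l,n)$, with $j$ given by \eqref{eq:scale}, we obtain
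\[
R_n(\hat P,P)\leq Ca^{\kappa/d}\Big(l+\frac{\alpha_j+\beta_j}{a}\Big).
\]

Taking $l=l_0$ shows that $R_n=R_n(\hat P,P)$ is bounded. For general $l$, by \eqref{eq:squares} at most $Cl4^l$ values of $j$ have $\alpha_j+\beta_j>a$. The sample sizes that correspond to one value of $j$ satisfy $\sum1/n\leq C$, and those that are not admissible satisfy $\sum1/n\leq Cl$. Therefore
\[
\sum\Big\{\frac1n:\ R_n>Cl\,2^{-l\kappa/d}\Big\}\leq Cl4^l .
\]
Grouping the terms by size gives $\sum_nR_n^s/n\leq C+C\sum_ll^{s+1}2^{l(2-s\kappa/d)}$, which is finite for $s>s_k$.

(ii) If $k\geq d-2$, use Lemma \ref{lem:weights}. Otherwise $\dim V(P,x)=k'\leq k$ on a set of positive probability, and $k'<D$ because \ref{A2} forces $d\leq D$. In that case use Lemma \ref{lem:deform}. Either way, for large $j$ and $n_j/2<n\leq n_j$, the event $R_n(\hat\mu,\mu_\xi)\geq ca_j^{\kappa/d}$ has probability at least $c$. These ranges of $n$ are disjoint. Put $u_n=a_j^{s\kappa/d}/n$ on them. Since $s\kappa/d<2$, we have $\sum u_n=\infty$ by \eqref{eq:aj}, and \eqref{eq:fatou} provides the required distribution.

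For the last assertion, let $\nu$ be concentrated on a purely $1$-unrectifiable Borel set $E$. Let $B$ be the set of points $G(y,z)$ such that $(y,z)$ lies in the support of $\lambda$, $z\in E$, and $G(\cdot,z)$ is differentiable at $y$. Then $P(B)=1$. At the times when a Lipschitz curve lies in $B$, it has the form $G(y(t),z(t))$ with $y$ and $z$ Lipschitz. By the area formula $z'=0$ at almost all such times, so the velocity of the curve lies in the range of $\nabla_yG$. By minimality, $V(P,\cdot)$ is contained in this range and has dimension at most $k$. \qed

\section{Proof of Theorem \ref{thm:rect}}\label{sec:rect}

The converse depends on a known consequence of \cite{AM} and \cite{DPR}, whose short proof we include.

\begin{lemma}\label{lem:dpr}
In the setting of Theorem \ref{thm:rect}, if $\dim V(P,x)\geq d$ almost everywhere, then $P$ is concentrated on a $d$-rectifiable set.
\end{lemma}

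\begin{proof}
Suppose not. The set where the density is positive has $\sigma$-finite $\cH^d$ measure, so there is a compact purely $d$-unrectifiable set $E$ with $\cH^d(E)<\infty$ and $P(E)>0$. By the Besicovitch--Federer theorem \cite[Theorem 18.1]{Mat}, almost every orthogonal projection $\pi$ onto a $d$-plane maps $E$ to a null set. By Fubini's theorem, almost every $\pi$ also maps $V(P,x)$ onto that plane for $P$-almost every $x$. Fix $\pi$ with both properties.

Applying \ref{V2} to $f\circ\pi$, we see that every Lipschitz function $f$ on the plane is differentiable almost everywhere with respect to $\pi_\#(P|_E)$. By \cite[Theorem 1.14]{DPR}, a measure with this property is absolutely continuous. This contradicts the choice of $\pi$.
\end{proof}

{\em Proof of Theorem \ref{thm:rect}.} (ii) By Lemma \ref{lem:dpr}, Lemma \ref{lem:deform} applies with some $k\leq d-1$. Let $\eta=c/2$, where $c$ is the constant of that lemma. By \eqref{eq:trunc}, for large $j$ and $n_j/2<n\leq n_j$, we have $R_{n,\eta}(\hat\mu,\mu_\xi)\geq(c/4)a_j^{k/d}$ with probability at least $c$. Since $2k/d<2$, the claim follows from \eqref{eq:aj} and \eqref{eq:fatou}.

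(i) Let $p$ be the density of $P$ and $c_d$ the volume of the unit ball of $\R^d$. We show that the series converges at $P$ whenever
\begin{equation}\label{eq:L}
\int\min\{1,(c_dL^dp)^{-1/2}\}\,dP<\eta/4 .
\end{equation}
This suffices. Indeed, every $\mu=F_\#(wP)$ in $\cN_{1/2}(P)$ is concentrated on a $d$-rectifiable set, and its density at $F(x)$ is at least $\frac12(2/3)^dp(x)$. So for large $L$, condition \eqref{eq:L} holds throughout the neighbourhood.

Cover almost all of the mass by disjoint bounded Borel sets $E_1,E_2,\ldots$ such that $p$ is positive and bounded on $E_b$, and $E_b$ lies in the graph $\Gamma_b$ of a compactly supported $C^1$ map $G_b$ over a $d$-plane. Put $h=Ln^{-1/d}$. For $x\in E_b$, let $S\delta_x$ be the normalized restriction of $\cH^d$ to $\Gamma_b\cap B(x,h)$. We compare both $P$ and $\check P_n$ with $SP_n$.

On $E_b$, the density of $SP_n$ with respect to $\cH^d$ is at least
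\[
\tilde p_n(x)=\frac1n\sum_i\frac{1\{X_i\in E_b\cap B(x,h)\}}{\cH^d(\Gamma_b\cap B(X_i,h))}.
\]
The denominators equal $(c_d+o(1))h^d$ uniformly, so this is essentially the estimator of \cite{Ken}. By Lebesgue differentiation on $\Gamma_b$, at almost every $x$ its mean tends to $p(x)$ and its variance is at most $p(x)/(c_dL^d)+o(1)$. The reverse Fatou lemma and \eqref{eq:L} show that, for large $n$,
\begin{equation}\label{eq:tv}
\E\,\mathrm{TV}(SP_n,P)\leq\int\E(1-\tilde p_n/p)_+\,dP<\eta/4 .
\end{equation}

Next fix $b$, and let $Y_i$ be the projection of $X_i$ to the base plane of $\Gamma_b$. Put $J=\nabla G_b*\gamma_h$ and
\[
\mathrm{err}(y,u)=\Big|\frac{G_b(y+hu)-G_b(y)}h-J(y)u\Big|,\qquad
\beta_{n,b}^2=\int|\widehat{\nabla G_b}|^2\min\Big\{h|\zeta|,\frac1{h|\zeta|}\Big\}^2d\zeta .
\]
Summing under the integral gives $\sum_n\beta_{n,b}^2/n<\infty$. By Lemma \ref{lem:fourier} with $a=1$, we have $\|\mathrm{err}(\cdot,u)\|_2\leq C_R\beta_{n,b}$ for $|u|\leq R$. We work on the event $X_1\in E_b$, and let $V'$ be the graph of the linear map $J(Y_1)$. Two comparisons are needed.

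First, we compare the plane used by $\check P_n$ with $V'$. By the existence of approximate tangent spaces, for almost every value $x$ of $X_1$ the point process $\{(X_i-x)/h\}_{i\geq2}$ converges in law to a homogeneous Poisson process on the tangent space. The $d$ points of that process closest to the origin are almost surely linearly independent. So the $d$ rescaled nearest neighbours of $X_1$ form a matrix whose norm and inverse least singular value are bounded in probability. These neighbours lie in $E_b$ with probability tending to one, because $P(B(x,Rh)\setminus E_b)=o(h^d)$ for almost every $x\in E_b$ and every $R$. As $E_b$ and $p|_{E_b}$ are bounded,
\[
\E\sum_{i\geq2}\mathrm{err}\Big(Y_1,\frac{Y_i-Y_1}h\Big)1\{X_1,X_i\in E_b,\ |X_i-X_1|\leq Rh\}\leq C_{R,b}\,nh^d\beta_{n,b},
\]
and $nh^d=L^d$. By Markov's inequality, the rescaled neighbours lie within $O_\Prob(\beta_{n,b})$ of $V'$. The angle between their span and $V'$ is therefore $O_\Prob(\beta_{n,b})$. A rotation then couples the uniform distributions on the two discs of radius $h$ about $X_1$ within distance $O_\Prob(h\beta_{n,b})$.

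Second, we compare the disc in $X_1+V'$ with $S\delta_{X_1}$. Project both distributions to the base plane and write the projected point as $Y_1+hu$. Since $G_b$ is $C^1$, both laws of $u$ converge in total variation to the uniform law on the ellipsoid $\{|u|^2+|\nabla G_b(Y_1)u|^2<1\}$. They can thus be coupled to agree with probability $1-o(1)$. When they agree, the two points are at distance $h\,\mathrm{err}(Y_1,u)$. This is $O_\Prob(h\beta_{n,b})$, because $(Y_1,u)$ has a bounded density on a bounded set.

Choose $b_0$ with $P(\bigcup_{b>b_0}E_b)<\eta/4$, and let $\bar\beta_n=\sum_{b\leq b_0}\beta_{n,b}$. Use the couplings above for each sample point. By exchangeability, there is a constant $M$ such that $\E\,\Pi_{Mh\bar\beta_n}(\check P_n,SP_n)\leq\eta/2$ for large $n$. Together with \eqref{eq:tv}, this gives $R_{n,\eta}(\check P,P)\leq ML\bar\beta_n$ for large $n$. The finitely many remaining terms are finite, and $\sum_n\bar\beta_n^2/n<\infty$. \qed

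\section{Example: Sparse, Low Rank and Fractal Data}\label{sec:example}

A compact semi-algebraic set of dimension $d$ is $d$-rectifiable \cite{Ken} and satisfies \ref{A1} \cite[Chapter 5]{YC}. If $d\geq3$, Theorem \ref{thm:main} shows that $\hat P_n$ has risk $o(n^{-1/d})$ for every density on such a set, however irregular. This includes bounded sets of sparse vectors, of low rank matrices and of positive semi-definite matrices.

For the $d$-sparse vectors in $[-1,1]^D$ with a square integrable density and $d\geq3$, the critical exponent is $2d/(d-2)$. The lower bound is Theorem \ref{thm:gain}(ii). For the upper bound, parametrize the coordinate planes isometrically by disjoint closed cubes in $\R^d$, so that $\lambda$ satisfies \ref{A1}. The parametrization $G$ is not injective, but this affects the proof only in the definition of $H$ on cubes of $\cD_h$ that meet two of the planes. These cubes have total probability $O(h^{1/2})$ by Cauchy--Schwarz. Setting $H=0$ on them adds $O(h^{1/2})$ to $\beta_j$, and \eqref{eq:squares} still holds.

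Finally, let $K$ be the middle-half Cantor set, which has dimension $1/2$. For $k=0,\ldots,6$, consider the natural product measure on $[0,1]^k\times K^{12-2k}$. Small balls centred on the support have mass comparable to $r^6$, so \ref{A1} and \ref{A2} hold with $d=6$. Every power of $K$ is purely $1$-unrectifiable, because its coordinate projections are null. The empirical measure has risk of order $n^{-1/6}$ in all seven cases, while our theorems give the following picture on neighbourhoods of these measures.
\[
\begin{array}{l|ccccccc}
k&0&1&2&3&4&5&6\\ \hline
\text{risk }o(n^{-1/6})\text{ is attainable}&\text{no}&\text{yes}&\text{yes}&\text{yes}&\text{yes}&\text{yes}&\text{yes}\\
\text{critical exponent }s_k&-&12&6&4&3&3&3\\
\sum_nR_{n,\eta}^2/n<\infty\text{ is attainable for all }\eta&\text{no}&\text{no}&\text{no}&\text{no}&\text{no}&\text{no}&\text{yes}
\end{array}
\]

\end{document}
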